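\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\erry}{\mathrm{err}_y}
\newcommand{\errT}{\mathrm{err}_T}

\title{A short proof of convergence of the Fitness Centrality iteration for general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Deniskin and Benzi on the Fitness Centrality iteration, for any finite graph with positive edge weights and any regularization parameter $\delta>0$. One observation drives the proof: a step of the iteration replaces the componentwise ratios of two vectors by weighted averages of those ratios and the number $1$. Together with one invariant box, this yields existence, uniqueness and location of the fixed point, global linear convergence, and both rate bounds, without a fixed-point theorem or an auxiliary metric. A separate short argument, adapted from the monomer-dimer model, gives the best asymptotic rate that can be guaranteed in terms of $\delta$ and the extreme out-degrees.
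\end{abstract}

\section{Introduction}

Centrality measures rank the nodes of a network by importance. Among them, \emph{Fitness Centrality} \cite{SBCD} is designed to detect nodes on which many poorly connected nodes depend. It descends from the Economic Fitness Complexity algorithm \cite{TCCGP}, in the regularized form of \cite{SBMTP}. For a graph with adjacency matrix $A$ and a parameter $\delta>0$, it is computed from a positive vector $x^{(0)}$ by the iteration
\begin{equation}\label{eq:iteration}
x_i^{(k+1)}=\delta+\sum_{j=1}^n \frac{A_{ij}}{x_j^{(k)}},\qquad 1\le i\le n .
\end{equation}

For undirected graphs, existence and uniqueness of the fixed point were obtained in \cite{BBS} from a convex potential. Deniskin and Benzi \cite[Theorem 11]{DB} then treated all directed and weighted graphs. They proved that the fixed point is unique, lies in an explicit box $E_*$, and attracts every positive vector, and they gave a non-asymptotic and an asymptotic bound for the rate. Their proof obtains a fixed point from Brouwer's theorem. It finds $E_*$ as the limit of a sequence of boxes, by studying the dynamics of two scalar rational maps, and it then estimates the error after two steps.

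The same equation occurs in other fields. In the variables $w_i=1/x_i$ it reads $w_i(\delta+[Aw]_i)=1$, which is the quadratic vector equation of random matrix theory on the imaginary axis. When $A$ has no zero row, global convergence is a special case of a theorem of Helton, Rashidi Far and Speicher \cite[Theorem 2.1]{HRS}, which rests on the Earle--Hamilton theorem for holomorphic maps. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} treat symmetric kernels by a contraction in the hyperbolic metric. For related matrix equations one uses Thompson's metric \cite{Thompson}; see Lee and Lim \cite{LL}. Each of these approaches introduces an invariant metric, shows that the map contracts it on a suitable set, and concludes by completeness. The box $E_*$ and the relative-error bounds of \cite{DB} then require further work.

In this paper we prove the whole theorem of \cite{DB} from a single identity, Eq.~\eqref{eq:average}, which expresses the ratio of two iterates as a weighted average. When one of the two vectors is the fixed point, the resulting inequality is the estimate in the proof of \cite[Theorem 7]{DB}. The simplification comes from applying it to \emph{arbitrary} pairs. For the pair formed by a vector and its image, it shows that the backward error decreases, so a minimizer of the backward error on $E_*$ is a fixed point. This settles existence and location together. Brouwer's theorem, the sequence of boxes and the scalar dynamics all disappear, and no metric takes their place. Minimizing a displacement is the familiar device used to prove Edelstein's theorem \cite{Edelstein} on compact spaces.

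As a complement, we show that the optimal degree-based bound for the asymptotic rate is $1-\delta/\sqrt{\dmax}+O(\delta^2)$, where $\dmax>0$ is the maximum out-degree. The bound of \cite{DB} is $1-O(\delta^2)$ unless all out-degrees are equal. The idea of this part comes from work of Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY} on counting matchings.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:theory} contains the complete proof of the main theorem. Section~\ref{sec:rate}, which that proof does not use, treats the optimal rate. Section~\ref{sec:conclusions} lists two open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph notions}

Let $G$ be a directed graph on $n$ vertices with positive edge weights, possibly with loops. Its adjacency matrix $A$ is thus an arbitrary nonnegative $n\times n$ matrix. The \emph{out-degrees} are the row sums of $A$. We write $\dmin$ and $\dmax$ for the smallest and the largest, and put $\Delta=\dmax-\dmin$. Vertices of out-degree zero are allowed.

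\subsection{Fitness Centrality iteration}

We write $\mathbb{R}^n_+$ for the set of vectors with positive components and $\one$ for the all-ones vector. The parameter $\delta>0$ is fixed.

\begin{definition}
The \emph{iteration map} $T:\mathbb{R}^n_+\to[\delta,\infty)^n$ is given by
\[
[T(x)]_i=\delta+\sum_{j=1}^n \frac{A_{ij}}{x_j}.
\]
The iterates \eqref{eq:iteration} are $x^{(k)}=T^k(x^{(0)})$.
\end{definition}

\begin{definition}
For $x,z\in\mathbb{R}^n_+$, the \emph{relative error} of $x$ with respect to $z$ is
\[
e(x,z)=\max_i\left|\frac{x_i}{z_i}-1\right|.
\]
As in \cite{DB}, the \emph{backward error} is $\errT(x)=e(T(x),x)$, and the \emph{forward error} with respect to a fixed point $y$ is $\erry(x)=e(x,y)$.
\end{definition}

\begin{definition}
The \emph{box} of \cite[Proposition 5]{DB} is $E_*=[a_*,b_*]^n$, where
\[
a_*=\frac{R+\delta^2-\Delta}{2\delta},\qquad b_*=\frac{R+\delta^2+\Delta}{2\delta},
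\]
and $R>0$ is given by either of the equal expressions
\begin{equation}\label{eq:R}
R^2=(\delta^2-\Delta)^2+4\dmax\delta^2=(\delta^2+\Delta)^2+4\dmin\delta^2 .
\end{equation}
The two \emph{rate bounds} are
\[
q=1-\frac{\delta^2}{\delta^2+\dmax},\qquad \theta=1-\frac{\delta}{b_*}.
\]
\end{definition}

\section{Theoretical aspects of the convergence}\label{sec:theory}

We first check that $T$ preserves $E_*$ and compare the images of two vectors. We then deduce the theorem.

\subsection{Bounds of the iteration}

\begin{proposition}\label{prop:box}
We have $\delta\le a_*\le b_*$ and $T(E_*)\subseteq E_*$.
\end{proposition}

\begin{proof}
By \eqref{eq:R}, $R\ge\delta^2+\Delta$, which gives $\delta\le a_*\le b_*$. The products $a_*(b_*-\delta)$ and $b_*(a_*-\delta)$ are differences of squares:
\begin{equation}\label{eq:ab}
a_*(b_*-\delta)=\frac{R^2-(\delta^2-\Delta)^2}{4\delta^2}=\dmax,\qquad
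b_*(a_*-\delta)=\frac{R^2-(\delta^2+\Delta)^2}{4\delta^2}=\dmin .
\end{equation}
Hence $a_*=\delta+\dmin/b_*\le[T(x)]_i\le\delta+\dmax/a_*=b_*$ for $x\in E_*$.
\end{proof}

The relations \eqref{eq:ab} also appear in \cite[Remark 1]{DB}, where they are derived from the limit of the boxes.

For $v\in[\delta,\infty)^n$, put $\kappa(v)=1-\delta/\max_i v_i$. Then $0\le\kappa(v)<1$, and $\kappa\le\theta$ on $E_*$.

\begin{lemma}\label{lem:average}
For all $x,z\in\mathbb{R}^n_+$,
\begin{equation}\label{eq:two}
e\bigl(T^2(x),T^2(z)\bigr)\le\kappa\bigl(T^2(z)\bigr)\,\kappa\bigl(T(x)\bigr)\,e(x,z).
\end{equation}
\end{lemma}

\begin{proof}
For each $i$,
\begin{equation}\label{eq:average}
\frac{[T(z)]_i}{[T(x)]_i}
=\frac{\delta}{[T(x)]_i}\cdot 1+\sum_{j=1}^n\frac{A_{ij}/x_j}{[T(x)]_i}\cdot\frac{x_j}{z_j}.
\end{equation}
This is a weighted average of $1$ and the ratios $x_j/z_j$, in which the ratios have total weight $1-\delta/[T(x)]_i\le\kappa(T(x))$. Therefore
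\[
e\bigl(T(z),T(x)\bigr)\le\kappa\bigl(T(x)\bigr)\,e(x,z).
\]
Applying this inequality again, with $(T(z),T(x))$ in place of $(x,z)$, gives \eqref{eq:two}.
\end{proof}

\subsection{Proof of convergence}

The following is \cite[Theorem 11]{DB}, with its rate statements written as inequalities. As in that paper, a rate is the error reduction per step, averaged over two steps.

\begin{theorem}[Main result]\label{thm:main}
Let $G$ be a finite graph, possibly directed and with positive weights, and let $\delta>0$.
\begin{enumerate}
\item[(i)] The map $T$ has exactly one fixed point $y\in\mathbb{R}^n_+$.
\item[(ii)] This point lies in $E_*$.
\item[(iii)] For every $x^{(0)}\in\mathbb{R}^n_+$, the iterates converge linearly to $y$.
\item[(iv)] The rate is at most $q$, in the sense that $\erry(x^{(k+2)})\le q^2\,\erry(x^{(k)})$ for all $k\ge1$. In particular, $\erry(x^{(2k+2)})\le q^{2k}\,\erry(x^{(2)})$ for all $k\ge0$.
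\item[(v)] The asymptotic rate $\limsup_k\erry(x^{(k)})^{1/k}$ is at most $\theta$. If $\dmin<\dmax$, then $\theta=1-\delta^2/(\dmax-\dmin)+O(\delta^4)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ minimize the continuous function $\errT$ on the compact set $E_*$. Since $T^2(y)\in E_*$, minimality and \eqref{eq:two} for the pair $(T(y),y)$ give
\[
\errT(y)\le\errT\bigl(T^2(y)\bigr)\le\theta^2\,\errT(y).
\]
As $\theta<1$, we get $\errT(y)=0$. So $y$ is a fixed point in $E_*$.

Now let $x^{(0)}\in\mathbb{R}^n_+$ be arbitrary. For the pair $(x^{(k)},y)$, inequality \eqref{eq:two} gives
\begin{equation}\label{eq:master}
\erry(x^{(k+2)})\le\theta\,\kappa(x^{(k+1)})\,\erry(x^{(k)}),\qquad k\ge0 .
\end{equation}
All the claims follow from this.

Since $\kappa<1$, every two steps multiply the error by at most $\theta$. Thus every orbit converges linearly to $y$, and so there is no other fixed point. This proves (i)--(iii).

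For $k\ge1$ we have $x^{(k)}_i\ge\delta$ for all $i$, hence $x^{(k+1)}_i\le\delta+\dmax/\delta$ for all $i$, that is, $\kappa(x^{(k+1)})\le q$. Likewise $b_*=\delta+\dmax/a_*\le\delta+\dmax/\delta$, so $\theta\le q$. This proves (iv).

Finally, $\kappa(x^{(k+1)})\to\kappa(y)\le\theta$. So for any $\theta'>\theta$ the factor in \eqref{eq:master} is eventually at most $\theta'^2$, and the asymptotic rate is at most $\theta$. If $\Delta>0$, then $R=\Delta+O(\delta^2)$, so $\delta/b_*=2\delta^2/(R+\delta^2+\Delta)=\delta^2/\Delta+O(\delta^4)$. This proves (v).
\end{proof}

\begin{remark}
For the pair $(x^{(k+1)},x^{(k)})$, inequality \eqref{eq:two} gives $\errT(x^{(k+2)})\le q^2\,\errT(x^{(k)})$ for all $k\ge0$. Thus the stopping criterion used in \cite{DB} obeys the same rate bound as the forward error.
\end{remark}

\section{The optimal convergence rate}\label{sec:rate}

The bound $\theta$ can be improved by measuring the components from $\delta/2$ instead of from $0$. Let $\beta$ be the positive solution of $\beta=\delta+\dmax/\beta$, and put
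\[
\rho=1-\frac{\delta}{\beta}=\frac{\dmax}{\beta^2}=1-\frac{2\delta}{\delta+\sqrt{\delta^2+4\dmax}} .
\]
For $x,z\in[\delta,\infty)^n$, define
\[
\sigma(x,z)=\max_i\frac{|x_i-z_i|}{\sqrt{(x_i-\delta/2)(z_i-\delta/2)}} .
\]

The shift and the constant $\rho$ have a precedent. With $p_i=\delta/x_i$ and $\gamma=\delta^{-2}$, the iteration becomes $p_i\mapsto1/(1+\gamma\sum_jA_{ij}p_j)$. For unweighted graphs this is the recursion of the monomer-dimer model, whose contraction was studied in \cite{BGKNT}. The optimal decay factor was found in \cite[Section 5]{SSSY} using the variable $\frac12\log\frac{p}{2-p}$, which is $-\frac12\log(x-\delta/2)$ up to an additive constant. We give a derivative-free version of that idea for weighted graphs.

\begin{theorem}\label{thm:optimal}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\sigma(T(x),T(z))\le\rho\,\sigma(x,z)$ for all $x,z\in[\delta,\infty)^n$. Consequently, for every $x^{(0)}\in\mathbb{R}^n_+$,
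\begin{equation}\label{eq:optimal}
\erry(x^{(k)})\le\Bigl(1+\frac{\dmax}{\delta^2}\Bigr)\,\sigma(x^{(1)},y)\,\rho^{\,k-1},\qquad k\ge2 .
\end{equation}
Given any $0\le\dmin\le\dmax$, the asymptotic rate equals $\rho$ for some weighted graph, not necessarily connected, with these extreme out-degrees and some $x^{(0)}$.
\end{theorem}

\begin{proof}
For $t>0$ we have
\[
\frac{t-\delta/2}{t^2}=\frac{\rho}{t}+\frac{\delta}{2\beta^2}-\frac{\delta}{2}\Bigl(\frac1t-\frac1\beta\Bigr)^2\le\frac{\rho}{t}+\frac{\delta}{2\beta^2}.
\]
Taking $t=x_j$ and summing with the weights $A_{ij}$ gives
\[
\sum_jA_{ij}\,\frac{x_j-\delta/2}{x_j^2}\le\rho\bigl([T(x)]_i-\delta\bigr)+\frac{\delta\dmax}{2\beta^2}=\rho\bigl([T(x)]_i-\delta/2\bigr).
\]
The same holds for $z$. By the Cauchy--Schwarz inequality,
\begin{align*}
\bigl|[T(x)]_i-[T(z)]_i\bigr|
&\le\sigma(x,z)\sum_jA_{ij}\,\frac{\sqrt{x_j-\delta/2}}{x_j}\,\frac{\sqrt{z_j-\delta/2}}{z_j}\\
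&\le\rho\,\sigma(x,z)\sqrt{\bigl([T(x)]_i-\delta/2\bigr)\bigl([T(z)]_i-\delta/2\bigr)} .
\end{align*}
This is the first claim. For $k\ge2$, the components of $x^{(k)}$ and $y$ lie in $[\delta,\delta+\dmax/\delta]$. Hence $\erry(x^{(k)})\le(1+\dmax/\delta^2)\,\sigma(x^{(k)},y)$, and \eqref{eq:optimal} follows.

For the last claim we may assume $\dmax>0$, since otherwise $\rho=0$. Take a graph whose out-degrees all equal $\dmax$, so that $y=\beta\one$, and start from $t_0\one$ with $t_0\ne\beta$. Then $x^{(k)}=t_k\one$, where $t_k\to\beta$ and
\[
\frac{t_{k+1}-\beta}{t_k-\beta}=-\frac{\dmax}{\beta t_k}\longrightarrow-\rho .
\]
Now add a separate vertex with a loop of weight $\dmin$, or with no loop if $\dmin=0$. The other components of the iterates are unchanged, so the rate is still at least $\rho$, and by \eqref{eq:optimal} it equals $\rho$.
\end{proof}

\begin{remark}
By \eqref{eq:ab}, $\beta(\beta-\delta)=a_*(b_*-\delta)\le b_*(b_*-\delta)$. Hence $\beta\le b_*$ and $\rho\le\theta$, with strict inequality when $\dmin<\dmax$. For $\dmax>0$ we have $\rho=1-\delta/\sqrt{\dmax}+O(\delta^2)$ as $\delta\to0$. For example, $\delta=10^{-2}$, $\dmin=1$ and $\dmax=100$ give $1-\theta\approx10^{-6}$ and $1-\rho\approx10^{-3}$.
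\end{remark}

\section{Conclusions and open questions}\label{sec:conclusions}

The convergence theorem for Fitness Centrality follows from the invariance of $E_*$ and the averaging identity \eqref{eq:average}. One inequality, applied to two different pairs of vectors, both produces the fixed point and controls the error. A shift by $\delta/2$ then gives the optimal degree-based rate. Two questions remain.
\begin{itemize}
\item The rate $\rho$ describes the worst case. Which structural properties of a graph account for the much faster convergence observed in \cite{DB} on a trade network?
\item If $\delta\one$ is replaced by a positive personalization vector, as proposed in \cite{DB}, the ratio of two iterates is still a weighted average. What is then the optimal rate?
\end{itemize}

\end{document}
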